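# Sharp Consistency Thresholds for the Prequential Hyvärinen Score in Normal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prequential Hyvärinen score allows Bayesian models to be compared under improper priors. We determine how much evidence it needs, in the worst case, to select the true model when under both models each observation is a signal plus independent normal noise of fixed variance. The signals may have any dependence structure. If they are otherwise unrestricted, the critical size of the cumulative discrepancy between the models is $\log n\,(\log\log n)^2$. If they are bounded, it is $\log n/\log\log n$, and the score is then consistent whenever the Bayes factor for the true model grows at least as a power of $n$. No regular proper local scoring rule of order greater than two has this last property.

**Keywords:** consistent model selection, Hyvärinen score, improper prior, local scoring rule, prequential.

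## 1 Introduction

Dawid and Musio (2015) proposed comparing Bayesian models by a homogeneous proper scoring rule, applied prequentially, so that the scaling of an improper prior plays no part. Their proposal raises two questions: when is the resulting selection consistent, and which rule should be used? We answer both, in the worst-case sense, for signals observed in normal noise, without assuming finite dimension, identifiability or stationarity. Theorems 4.1 and 4.3 give the amount of evidence that suffices for the Hyvärinen score. Theorem 8.1 shows that this amount cannot be reduced, and that for bounded signals every regular local rule of higher order needs more.

## 2 Prequential Model Selection

Let $X_1,X_2,\ldots$ be real observations, and let $p_i$ and $q_i$ be the predictive densities of $X_i$, given $X^{i-1}=(X_1,\ldots,X_{i-1})$, under two Bayesian models $P$ and $Q$. Given a proper scoring rule $S$, we select $P$ when

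$$\Delta^n:=\sum_{i=1}^n\{S(X_i,q_i)-S(X_i,p_i)\}$$

is positive. For the log-score, $\Delta^n$ is the log-Bayes factor

$$B^n:=\sum_{i=1}^n\log\frac{p_i(X_i)}{q_i(X_i)}.$$

Until Section 8 we take $S$ to be the score of Hyvärinen (2005),

$$S_H(x,q)=2(\log q)''(x)+\{(\log q)'(x)\}^2,$$

which is unaffected by rescaling $q$. We measure the separation of the models by the *realised discrepancy*

$$R^n:=\sum_{i=1}^n\{(\log q_i)'(X_i)-(\log p_i)'(X_i)\}^2 .$$

This too is free of scaling constants, and can be computed from the data.

Throughout, $P$ generates the data. A conclusion holding almost surely under $P$ therefore holds under almost every parameter value of the true model. If that model has an improper prior, we condition on an initial string making its posterior proper, and start scoring afterwards.

Dawid and Musio (2015) wrote $\Delta^n$ as an increasing process plus a martingale, noted that consistency follows if the former dominates, and examined normal linear models in detail. Shao et al. (2019) proved consistency for non-nested models under strong regularity conditions, a case in which $\Delta^n$ is of order $n$. For regular nested models they conjectured growth of order $\log n$. Jewson and Rossell (2022) proved consistency in regular parametric problems for a different criterion built from $S_H$.

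The difficulty in general is that the increasing process involves first derivatives of $\log(q_i/p_i)$, while the martingale involves second derivatives. A similar loss of a derivative arises in empirical Bayes theory (Jiang and Zhang, 2009). In that setting Ghosh et al. (2025) obtained nearly parametric rates for minimum Hyvärinen score estimation, with independent signals that are bounded or light-tailed. Closest to our method is that of Chen and Wu (2026), who used polynomial approximation to bound the Hyvärinen discrepancy by the Hellinger distance. Our two logarithmic factors also occur in their bounds, for bounded and for sub-Gaussian signals respectively, and Section 6 adapts their argument. To remove all tail conditions we shall need a different, localised, argument.

## 3 Signals in Normal Noise

Let $\phi$ be the standard normal density. Denote by $\mathcal G^+$ the class of everywhere finite functions

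$$q(x)=\int\phi(x-\theta)\,\nu(d\theta),$$

where the *mixing measure* $\nu$ is non-zero and may have infinite mass. Let $\mathcal G$ be the subclass for which $\nu$ is a probability distribution and, for $M>0$, let $\mathcal G_M$ be that for which it is a probability distribution on $[-M,M]$.

Predictive densities have this form whenever $X_i=\theta_i+Z_i$, with $Z_i$ standard normal and independent of $(\theta_i,X^{i-1})$. This covers linear and nonparametric regression, location mixtures, and hidden Markov and nonlinear state-space models with normal measurement error, whatever their priors. The classes $\mathcal G$ and $\mathcal G^+$ also accommodate an unknown noise variance with a positive lower bound: we rescale, and absorb the excess into the signal.

We consider two cases, each with its own rate $t_n$, defined for $n\ge16$.

- **Unrestricted:** all $p_i\in\mathcal G$ and $q_i\in\mathcal G^+$, and $t_n=\rho_n:=\log n\,(\log\log n)^2$.
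- **Bounded:** all $p_i,q_i\in\mathcal G_M$, and $t_n=\ell_n:=\log n/\log\log n$.

We write $C$ and $c$ for positive constants that may change from line to line. Until Section 8 they are absolute in the first case, and depend only on $M$ in the second.

For any $q\in\mathcal G^+$, the posterior distribution of $\theta$ given $x$ is proper, and

$$(\log q)'(x)=\mathrm E(\theta\mid x)-x,\qquad(\log q)''(x)=\mathrm{var}(\theta\mid x)-1 .$$

For a single pair $(p,q)$, put $s=(\log p)'$ and $g=\{\log(q/p)\}'$. Let $v$ be the posterior variance under $p$, and let $m=v+s^2$, so that $m(x)=\mathrm E_p(Z^2\mid X=x)$. Then

$$\delta:=S_H(\cdot,q)-S_H(\cdot,p)=2(g'+sg)+g^2,\qquad g'\ge-v. \tag{1}$$

For the log-score with proper densities, the corresponding difference satisfies $\mathrm E_p e^{-\delta}=1$. Our positive results rest on the following substitute, an approximate form of the central condition of van Erven et al. (2015).

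**Lemma 3.1.** *In either case there is a constant $C$ such that, for every admissible pair $(p,q)$ and every $n\ge16$,*

$$\mathrm E_p\exp\left\{-\frac{\delta-g^2/2}{Ct_n}\right\}\le1+\frac1n .$$

We prove this in Sections 5–7, after drawing its consequences.

## 4 Consistent Model Selection

### 4.1 Misleading Evidence

The probability that a Bayes factor between proper models ever favours the false one by a factor $e^z$ is at most $e^{-z}$ (see, e.g., Royall, 2000). The Hyvärinen score obeys a bound of the same kind, when measured in units of $t_n$.

**Theorem 4.1.** *In either case of Section 3, with $C$ as in Lemma 3.1, for all $n\ge16$ and $z\ge0$,*

$$P\left\{\Delta^j\le\tfrac12R^j-Ct_n(1+z)\ \text{ for some }j\le n\right\}\le e^{-z}. \tag{2}$$

*In particular, $P(\Delta^n>0)\to1$ if $R^n/t_n\to\infty$ in probability. Moreover,*

$$\Delta^n\ge\tfrac12R^n-O(t_n\log\log\log n)\quad\text{a.s. }[P]. \tag{3}$$

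*Proof.* By Lemma 3.1,

$$(1+1/n)^{-j}\exp\{-(\Delta^j-R^j/2)/(Ct_n)\}$$

is a non-negative supermartingale in $j$, starting at 1. On the event in (2) it reaches $e^z$, so the maximal inequality gives (2). For (3), apply (2) with $n=\lceil\exp2^k\rceil$ and $z=2\log k$, and use the Borel–Cantelli lemma. Between consecutive such values of $n$, the rate $t_n$ changes by a bounded factor. ∎

Since (2) is uniform over models, we can compare infinitely many at once by the weighting device of Barron and Cover (1991).

**Corollary 4.2.** *Consider a countable class of models containing $P$, with all pairs $(P,Q)$ in the same case of Section 3. Assign positive weights $\alpha(Q)$ summing to 1, and add $Ct_n\log\{1/\alpha(Q)\}$ to the prequential score of each model. With probability at least $1-e^{-z}$, the true model is preferred at time $n$ to every $Q$ whose realised discrepancy from it is at least $2Ct_n[1+z+\log\{1/\alpha(P)\}]$.*

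*Proof.* Apply (2) to each $Q$, with $z+\log\{1/\alpha(Q)\}$ in place of $z$, and sum the probabilities. ∎

**Remark 4.1.** These results extend to observations in $\mathbb R^d$ with standard normal noise, with $dC$ in place of $C$. The score is a sum over coordinates. Lemma 3.1 applies to each coordinate conditionally on the others, and convexity of the exponential combines the $d$ bounds.

### 4.2 Comparison with the Bayes Factor

To admit improper priors we widen the bounded case. Call $(P,Q)$ *confined* if all $p_i,q_i\in\mathcal G$, and there are a constant $M$ and centres $c_i=c_i(X^{i-1})$ such that, a.s. $[P]$, both mixing distributions put mass $O(i^{-3})$ outside $[c_i-M,c_i+M]$.

**Theorem 4.3.** *If $(P,Q)$ is confined then, for some $c>0$ depending only on $M$,*

$$\Delta^n\ge c\max_{j\le n}B^j-\epsilon_n,$$

*where $\epsilon_n=O_p(\ell_n)$, and $\epsilon_n=O(\ell_n\log\log\log n)=o(\log n)$ a.s. $[P]$. In particular, $\Delta^n\to\infty$ almost surely on the event $\{\liminf B^n/\log n>0\}$.*

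*Proof.* Form $\tilde p_i$ and $\tilde q_i$ by conditioning the mixing distributions on $[c_i-M,c_i+M]$, using a point mass at $c_i$ if the interval has no mass. Realise $P$ by drawing $\theta_i$, at each step, from the mixing distribution of $p_i$, and setting $X_i=\theta_i+Z_i$. Let $J_i$ indicate that $\theta_i$ lies in the interval. By the conditional Borel–Cantelli lemma, $J_i=1$ eventually.

Define $\tilde\Delta^n,\tilde R^n,\tilde B^n$ from $(\tilde p_i,\tilde q_i)$, retaining only the terms with $J_i=1$. Given the past and $J_i=1$, the density of $X_i$ is $\tilde p_i$. Since $S_H$ is translation invariant, the proof of Theorem 4.1 applies to $\tilde\Delta^n$ and $\tilde R^n$, with $t_n=\ell_n$.

Members of $\mathcal G_M$ satisfy logarithmic Sobolev and Poincaré inequalities, with constants depending only on $M$ (Bardet et al., 2018). Thus, for $p,q\in\mathcal G_M$, both $\mathrm E_p\log(p/q)$ and $\mathrm{var}_p\log(p/q)$ are at most $C\,\mathrm E_pg^2$. The same bound holds for $\mathrm{var}_p(g^2)$, because $|g|\le2M$.

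Let $\tilde D^n=\sum_{i\le n}J_i\,\mathrm E_{\tilde p_i}\tilde g_i^2$. The strong law for martingales, with $J_i$ revealed before $X_i$, gives almost surely

$$\tilde B^n\le C\tilde D^n+O(1),\qquad\tilde R^n\ge\tfrac12\tilde D^n-O(1).$$

As $\tilde D^n$ is non-decreasing, this proves the theorem for the modified sums.

It remains to remove the modification. Eventually $Z_i^2\le2.2\log i$, and then both $\tilde p_i(X_i)$ and $\tilde q_i(X_i)$ are at least $\phi(|Z_i|+2M)\ge i^{-1.2}$. The ratios of their first and second derivatives to their values are $O(\log i)$ at $X_i$. Conditioning changes each density, and its first two derivatives, by $O(i^{-3})$ uniformly. Hence it changes the log-score, and $S_H(\cdot,q)=2q''/q-(q'/q)^2$, by $O(i^{-1.8}\log^2i)$ at $X_i$. These changes are summable. ∎

It follows that, for confined models, the Hyvärinen score succeeds whenever any procedure can discriminate at a polynomial rate.

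**Corollary 4.4.** *Suppose $(P,Q)$ is confined, and there are tests of $P$ against $Q$, based on $X^n$, with both error probabilities $O(n^{-\gamma})$ for some $\gamma>0$. Then $\liminf\Delta^n/\log n>0$ a.s. $[P]$.*

*Proof.* If $A_n$ is the acceptance region for $P$, then

$$P(B^n<\tfrac12\gamma\log n)\le P(A_n^c)+n^{\gamma/2}Q(A_n)=O(n^{-\gamma/2}).$$

This is summable along $n=2^k$. So eventually $\max_{j\le n}B^j\ge\frac12\gamma\log(n/2)$. ∎

By Chebyshev's inequality, such tests exist if $Q$ extends $P$ by a real parameter that vanishes under $P$, has a bounded prior density under $Q$, and can be estimated with polynomially decreasing mean square error under both.

**Example.** Under each model let $X_i=\mu+\xi_i+Z_i$, with the improper uniform prior for $\mu$. Let $(\xi_i)$ be any process with values in $[-A,A]$, independent of $\mu$ and the noise. It might be a hidden Markov chain of unknown order, a change-point process, or a sample from a Dirichlet process.

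Given $X^n$ and $(\xi_i)$, the posterior for $\mu$ is $\mathcal N(\bar X_n-\bar\xi_n,1/n)$. So, whatever the data, the next signal is within $2A+1$ of $\bar X_n$ with posterior probability at least $1-2e^{-n/2}$. Every pair of such models, scored from the second observation onwards, is therefore confined.

## 5 Polynomial Inequalities

Write $\|f\|_w^2=\int|f|^2w$. The logarithmic factor in our first lemma is classical (Nevai and Totik, 1986). We give a short proof using the Meixner–Pollaczek polynomials.

**Lemma 5.1.** *Let $w(y)=1/\{2\cosh(\pi y/2)\}$ and $k\ge2$. Every polynomial $f$ of degree at most $k$ satisfies*

$$\|f'\|_w\le(1+\log k)\|f\|_w,\qquad\int_{|y|\le8k}|f|^2w\ge\tfrac34\|f\|_w^2 .$$

*Some real $f$ of degree at most $k$ has $\|f\|_w=1$ and $\|f'\|_w\ge c\log k$.*

*Proof.* Define polynomials $e_j$ by

$$\sum_je_j(y)z^j=(1+z^2)^{-1/2}\exp(y\arctan z).$$

Since $\int e^{\tau y}w(y)\,dy=\sec\tau$, the product of the generating functions at small $z$ and $z'$ integrates to $1/(1-zz')$. So the $e_j$ are orthonormal. Differentiating in $y$ and in $z$ gives

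$$e_j'=e_{j-1}-\tfrac13e_{j-3}+\tfrac15e_{j-5}-\cdots,\qquad ye_j=(j+1)e_{j+1}+je_{j-1}.$$

The first identity yields the first inequality. The second yields $\|y^kf\|_w\le(4k)^k\|f\|_w$, so the region $|y|>8k$ carries at most a fraction $4^{-k}$ of $\|f\|_w^2$.

Finally, for $f=\sum_{j\le k}\mathrm i^je_j$, the coefficient of $e_j$ in $f'$ has modulus $\sum l^{-1}$, summed over odd $l\le k-j$. Hence $\|f'\|_w\ge c\log k\,\|f\|_w$, and the real or the imaginary part of $f$ has the same property. ∎

**Lemma 5.2.** *Let $N\ge1$ and $L\ge16$, and let $W$ be entire, with $|W|\le e^{NL}$ on the disc $|y|\le L/2$. Then, with $C_N$ depending only on $N$,*

$$\int_{-1}^1|W'|^2\le C_N\left\{(\log L)^2\int_{-L/4}^{L/4}|W(y)|^2e^{-N|y|}\,dy+e^{-NL}\right\}.$$

*Proof.* Let $f$ be the Taylor polynomial of $W$ of degree $k=\lceil3NL\rceil$. Cauchy's estimates give $|W-f|\le e^{NL}2^{-k}\le e^{-NL}$ on the disc $|y|\le L/4$, and hence $|W'-f'|\le e^{-NL}$ on $[-1,1]$.

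Apply Lemma 5.1 with the rescaled weight $w(\beta y)$, where $\beta=128N$, so that $8k/\beta\le L/4$. This weight is at least $w(\beta)$ on $[-1,1]$, and at most $e^{-N|y|}$ everywhere. We obtain

$$\int_{-1}^1|f'|^2\le C_N(\log L)^2\int_{-L/4}^{L/4}|f|^2e^{-N|y|}\,dy.$$

Replacing $f$ by $W$ costs at most $C_N(\log L)^2e^{-2NL}\le C_Ne^{-NL}$. ∎

The next lemma and its proof are due to Chen and Wu (2026, Lemma 9 and Remark 1).

**Lemma 5.3.** *Suppose $-(\log w_*)'(x)=x+\zeta(x)$, with $|\zeta|\le3M$. Then $\|f'\|_{w_*}\le C\sqrt k\,\|f\|_{w_*}$ for polynomials of degree at most $k$.*

*Proof.* Let $e_j$ now be the orthonormal polynomials for $w_*$, with positive leading coefficients. The entry $\langle e_j',e_l\rangle$ vanishes for $l\ge j$, and equals $\langle(x+\zeta)e_j,e_l\rangle$ for $l<j$, by integration by parts. The contribution of $\zeta$ to this matrix has Frobenius norm at most $3M\sqrt k$. That of $x$ consists only of the entries $\alpha_j=\langle xe_j,e_{j-1}\rangle>0$. Comparing leading coefficients gives $j/\alpha_j=\langle e_j',e_{j-1}\rangle\ge\alpha_j-3M$, whence $\alpha_j\le\sqrt j+3M$. ∎

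We shall also need a bound for Taylor remainders. Since $\|x^j\|_{L^4(\phi)}\le(4j)^{j/2}$, if $|c_j|\le A^j$ and $4eA\le\sqrt k$ then

$$\Big\|\sum_{j\ge k}c_jx^j/j!\Big\|_{L^4(\phi)}\le2\left(\frac{2eA}{\sqrt k}\right)^k. \tag{4}$$

By the Cauchy–Schwarz inequality the same bound holds, up to a constant factor, in $L^2(e^{C|x|}\phi)$.

## 6 Hyvärinen Score: Signal Bounded

Here and in Section 7, expectations are under $p$, and

$$Y:=-\lambda(\delta-g^2/2)=-\lambda(2g'+2sg+g^2/2).$$

To prove Lemma 3.1 it suffices, by Jensen's inequality, to show that $\mathrm Ee^Y\le1+1/n$ for some $\lambda\ge c/t_n$.

Let $p,q\in\mathcal G_M$. Let $U\propto p/\phi$ and $V\propto q/\phi$ be scaled so that $U(0)=V(0)=1$. These are moment generating functions of distributions on $[-M,M]$. Although $g$ may have complex poles, the Wronskian

$$W:=UV'-U'V=UVg$$

is entire. Indeed $W(x)=\mathrm E\{(\theta'-\theta)e^{(\theta+\theta')x}\}$, for independent $\theta,\theta'$ drawn from those two distributions, so that $|W^{(j)}(0)|\le(2M)^{j+1}$.

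The weight $w_*=p/(UV)^2$ satisfies the hypothesis of Lemma 5.3, and $w_*\le e^{3M|x|}\phi$. Also,

$$\mathrm Eg^2=\|W\|_{w_*}^2,\qquad\mathrm E(g')^2\le2\|W'\|_{w_*}^2+8M^2\mathrm Eg^2 .$$

Take $k=\lceil C_1\ell_n\rceil$, with $C_1$ large. By (4), the Taylor polynomial of degree $k$ and its derivative approximate $W$ and $W'$ to within $1/n$ in $L^2(w_*)$. Lemma 5.3 therefore gives

$$\mathrm E(g')^2\le C\ell_n(\mathrm Eg^2+n^{-2}).$$

Integration by parts gives $\mathrm E(g'+sg)=0$ and, since $s'\ge-1$,

$$\mathrm E(g'+sg)^2=\mathrm E(g')^2-\mathrm E(s'g^2)\le\mathrm E(g')^2+\mathrm Eg^2 .$$

Thus $\mathrm EY=-\frac12\lambda\mathrm Eg^2$ and $\mathrm EY^2\le C\lambda^2\ell_n(\mathrm Eg^2+n^{-2})$.

Finally, $|Y|\le C\lambda(1+|X|)$, so $\mathrm E(e^Y;Y>1)\le Ce^{-c/\lambda^2}$ for small $\lambda$. Using $e^y\le1+y+y^2$ for $y\le1$, we find

$$\mathrm Ee^Y\le1-\lambda(\tfrac12-C\lambda\ell_n)\mathrm Eg^2+C\lambda^2\ell_nn^{-2}+Ce^{-c/\lambda^2}.$$

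As $\ell_n^2\ge\log n$, this is at most $1+1/n$ when $\lambda$ is a small enough multiple of $1/\ell_n$. This proves Lemma 3.1 in the bounded case. ∎

## 7 Hyvärinen Score: Signal Unrestricted

Now let $p\in\mathcal G$ and $q\in\mathcal G^+$. No global approximation is available, and $\mathrm Eg^2$ may be infinite. We shall instead approximate near each point, out to the nearest place where $|g|$ is large. The one-sided bound in (1) forces $|g|$ to remain large on an interval there, and that interval pays for the approximation error.

Let $a$ exceed a large absolute constant, let $K\ge72$, and suppose $216\lambda a^2\le1$. Constants $C_K$ depend only on $K$.

### 7.1 Localisation

Call $x_0$ *good* if $p(x_0\pm2a)\le e^{a^2}p(x_0)$. Since $\mathrm E\{p(X\pm2a)/p(X)\}=1$, the probability that $X$ is not good is at most $2e^{-a^2}$.

For good $x_0$, the function

$$F(y):=\log\mathrm E\{e^{y(\theta-x_0)}\mid x_0\}=\log\frac{p(x_0+y)}{p(x_0)}+\frac{y^2}2$$

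is convex, with $F(0)=0$ and $F(\pm2a)\le3a^2$. Hence $|F(y)|\le\frac32a|y|$ on $[-2a,2a]$. For $|y|\le a$ it follows that $F(y\pm a)-F(y)\le\frac92a^2$, and that $|F'(y)|\le\frac92a$.

The former bound gives $\mathrm E[\cosh\{a(\theta-x_0)\}\mid x_0+y]\le e^{9a^2/2}$. By convexity of $t\mapsto\cosh(a\sqrt t)$, this implies $v(x_0+y)\le36a^2$. Consequently

$$|s|\le6a,\qquad g'\ge-36a^2\qquad\text{on }[x_0-a,x_0+a]. \tag{5}$$

Partition the line into cells of length $1/a$. Call a cell $I$ good if it contains a good point, and choose one such point $x_I$. Let $G$ be the union of the good cells, so that $P(G^c)\le2e^{-a^2}$.

Let $h$ be $g$ truncated to the range $[-Ka,Ka]$. For each good cell put

$$T_I:=\int h(x)^2e^{-a|x-x_I|}p(x)\,dx,\qquad\text{so that}\quad\sum_IT_I\le5\,\mathrm Eh^2 .$$

### 7.2 A Single Cell

Write $\Psi(y)=\min(y^2,|y|)$. We claim that, for every good cell,

$$\mathrm E\{\Psi(\lambda h');I\}\le\lambda\left(\frac CK+C_K\lambda a^2\log^2a\right)T_I+C_Ke^{-a^2}P(I). \tag{6}$$

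Let $d_I$ be the distance from $x_I$ to the set $\{|g|\ge Ka\}$, and let $L=\min(ad_I,a^2/2)$.

Suppose first that $L<a^2/2$, and start from the nearest point of that set. By (5), $|g|\ge Ka/2$ on an adjoining interval of length $1/a$, lying to the right if $g$ is positive there and to the left otherwise. Using the bound on $s$, we deduce that

$$T_I\ge\tfrac14K^2a\,e^{-7(L+1)}p(x_I)\qquad(L<a^2/2). \tag{7}$$

*Case $L<16$.* Since $|h|\le Ka$ and $h'\ge-36a^2$, we have $\int_I|h'|\le2Ka+72a\le3Ka$. By (5) and (7), $\mathrm E(|h'|;I)\le(C/K)T_I$, which gives (6).

*Case $L\ge16$.* Put $x=x_I+y/a$, and define

$$U(y)=e^{y^2/(2a^2)}\frac{p(x)}{p(x_I)},\qquad V(y)=e^{y^2/(2a^2)}\frac{q(x)}{q(x_I)}.$$

Both are entire moment generating functions. For real $|y|\le L$ we have $|(\log U)'|\le9/2$, and $(\log V)'=(\log U)'+g/a$, where $|g|\le Ka$. So $U$ and $V$ lie between $e^{-2K|y|}$ and $e^{2K|y|}$ there. As $|U(y)|\le U(\operatorname{Re}y)$, and likewise for $V$, both are bounded by $e^{2KL}$ on the complex disc of radius $L$.

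By Cauchy's estimates, $W=UV'-U'V=UVg/a$ satisfies the hypothesis of Lemma 5.2 with $N=8K+7$. For real $|y|\le L$,

$$p(x_I)\,W(y)^2e^{-N|y|}\le a^{-2}h(x)^2e^{-|y|}p(x).$$

On $I$ we have $h=g=aW/(UV)$, and so $|h'(x)|\le C_K\{a^2|W'(y)|+a|h(x)|\}$. Lemma 5.2 now yields

$$\mathrm E\{(h')^2;I\}\le C_K\{a^2(\log a)^2\,T_I+a^3e^{-NL}p(x_I)\}.$$

If $L<a^2/2$, the second term in braces is at most $Ca^2T_I$, by (7). If $L=a^2/2$, it is at most $Ce^{-a^2}P(I)$, because $p(x_I)\le e^6aP(I)$. This establishes (6).

### 7.3 Combining the Cells

Put $\tilde Y=-\lambda(2h'+2sh+h^2/4)$. Almost everywhere on $G$,

$$Y\le\tilde Y\le216\lambda a^2\le1 .$$

The first inequality is clear where $h=g$. Elsewhere it follows from (5), since $g^2/4-12a|g|-72a^2\ge0$ when $|g|\ge72a$. The second follows from (5) and $-2sh-h^2/4\le4s^2$.

Since $e^y\le1+y+\Psi(y)$ for $y\le1$, and $\Psi(y+y')\le4\Psi(y)+4\Psi(y')$, on $G$ we have

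$$e^Y\le1-2\lambda(h'+sh)-\tfrac14\lambda h^2+16\Psi(\lambda h')+C_K\lambda^2a^2h^2. \tag{8}$$

Now $(h'+sh)p=(hp)'$, so its integral over $G$ reduces to boundary terms at points where a good cell meets a bad one. By (5), $p$ at such a point is at most $Ca$ times the probability of the adjoining bad cell. Hence

$$|\mathrm E(h'+sh;G)|\le C_Ka^2e^{-a^2}.$$

Similarly, $\mathrm E(h^2;G^c)\le C_Ka^2e^{-a^2}$.

Outside $G$ we use the bound $Y\le2\lambda(v+s^2)=2\lambda m$, which holds everywhere by (1). The Cauchy–Schwarz and Jensen inequalities give

$$\mathrm E(e^Y;G^c)\le\{\mathrm Ee^{4\lambda Z^2}\,P(G^c)\}^{1/2}\le Ce^{-a^2/2}.$$

Integrating (8), and summing (6) over the good cells, we arrive at

$$\mathrm Ee^Y\le1-\lambda\left(\frac14-\frac CK-C_K\lambda a^2\log^2a\right)\mathrm Eh^2+C_Ke^{-a^2/2}.$$

Fix $K$ so that $C/K\le1/8$. Take $\lambda$ to be a small enough multiple of $1/(a^2\log^2a)$ that the bracket is non-negative. Finally take $a^2=2\log n+C_1$, with $C_1$ large. Then $\mathrm Ee^Y\le1+1/n$ and $\lambda\ge c/\rho_n$, which completes the proof of Lemma 3.1. ∎

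## 8 Local Scoring Rules: Lower Bounds

Consider a general local rule

$$S(x,q)=\sigma(x,y_0,\ldots,y_r),\qquad y_j=(\log q)^{(j)}(x),$$

with $\sigma$ twice continuously differentiable. For given $M$, we call it *regular of order $r$* if:

1. it is proper on $\mathcal G_M$;
2. $\sigma$ and its first two derivatives in $y$ are bounded by $Ce^{C|x|}$, uniformly over $q\in\mathcal G_M$;
3. $\partial\sigma/\partial y_r\ne0$ for some $x$ and some $q\in\mathcal G_M$.

The homogeneous rules characterised by Parry et al. (2012) have even order, at least two. A regular homogeneous rule of order $2j$ is

$$\left(\frac{q^{(j)}}q\right)^2-2(-1)^j\left(\frac{q^{(j)}}q\right)^{(j)},$$

whose discrepancy is $\mathrm E_p(p^{(j)}/p-q^{(j)}/q)^2$. For $j=1$ this is $S_H$. From now on $\Delta^n$ is computed with $S$, and constants may depend on $S$.

**Theorem 8.1.** *Suppose that either*

*(i) $S$ is regular of order $r\ge1$, $\mathcal C=\mathcal G_M$ and $t_n=\ell_n^{r/2}$; or*

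*(ii) $S=S_H$, $\mathcal C=\mathcal G$ and $t_n=\rho_n$.*

*Then the following hold.*

*(a) For some $c>0$ and every large $n$, there are $p,q\in\mathcal C$ such that, with $p_i\equiv p$ and $q_i\equiv q$, we have $P(\Delta^n\le-ct_n)\ge1/50$.*

*(b) For any positive sequence $K_n=o(t_n)$ there are mutually singular $P$ and $Q$, each making the observations independent with densities in $\mathcal C$, such that, a.s. $[P]$,*

$$B^n/K_n\to\infty,\qquad R^n/K_n\to\infty,\qquad\liminf\Delta^n=-\infty .$$

*Moreover, $\limsup P(\Delta^n<0)\ge\frac12$.*

Thus neither rate in Theorem 4.1 can be improved. Further, when $r>2$ we may take $K_n=(\log n)^{5/4}$. The rule then selects the false model infinitely often, although the Bayes factor for the true model grows faster than any power of $n$. By Theorem 4.3, the Hyvärinen score is consistent for that same pair.

### 8.1 Reduction to a Perturbation

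Let $p\in\mathcal C$ have mixing distribution $\nu$, and let $b(\theta)$ satisfy $\int b\,d\nu=0$ and $|b|\le n^{1/10}$. Put $u(x)=\mathrm E\{b(\theta)\mid x\}$. For fixed $\tau\in(0,1]$ and $\varepsilon=\tau n^{-1/2}$, the density

$$q=p(1+\varepsilon u)$$

has mixing distribution $(1+\varepsilon b)\nu$, and so lies in $\mathcal C$.

Write $\delta=S(\cdot,q)-S(\cdot,p)$, and let $\mathcal Lu=\sum_j\sigma_ju^{(j)}$ be its derivative at $\varepsilon=0$. Here $\sigma_j(x)$ is $\partial\sigma/\partial y_j$, evaluated for $p$. Let $\|\cdot\|$ be the norm of $L^2(p)$. In Sections 8.2 and 8.3 we choose $p$ and $b$, for each large $n$, so that

$$\|u\|\le1,\qquad\kappa_n:=\|\mathcal Lu\|\ge ct_n, \tag{9}$$

$$|\delta|\le\varepsilon n^{1/10}\Gamma,\qquad|\delta-\varepsilon\mathcal Lu|\le\varepsilon^2n^{1/5}\Gamma,\qquad\mathrm E_p\Gamma^3\le C, \tag{10}$$

for some function $\Gamma\ge0$. We first deduce the theorem from these properties.

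By (9) and (10), $\|\delta\|=\varepsilon\kappa_n\{1+o(1)\}$. Propriety gives $\mathrm E_p\delta\ge0\ge\mathrm E_q\delta$, and $\mathrm E_q\delta=\mathrm E_p\delta+\varepsilon\mathrm E_p(u\delta)$. Therefore

$$0\le\mathrm E_p\delta\le\varepsilon\|\delta\| .$$

For $n$ independent observations from $p$, the variable $\Delta^n/(\tau\kappa_n)$ thus has mean at most $\tau+o(1)$, and variance tending to 1. Its Lyapunov ratio is $O(n^{3/10-1/2})$. With $\Phi$ the standard normal distribution function, we obtain

$$\liminf_nP(\Delta^n\le-\tau^2\kappa_n)\ge\Phi(-2\tau). \tag{11}$$

Taking $\tau=1$ proves (a).

For (b), choose a set $J$ of indices whose counting function $N_n$ satisfies $N_n/(1+K_n)\to\infty$ and $N_n=o(t_n)$. This is possible because $t_n$ increases to infinity with increments tending to zero. For $i\in J$ let $p_i=\phi$ and $q_i=\phi(\cdot-M)$, taking $M=1$ in case (ii). These indices contribute $M^2N_n$ to $R^n$. Almost surely they contribute $\{M^2/2+o(1)\}N_n$ to $B^n$, and $O(N_n)$ to $\Delta^n$.

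Divide the remaining indices into consecutive blocks. On block $j$, of length $n_j$, use the pair $(p,q)$ above with $n=n_j$ and $\tau=1/j$. The $\chi^2$-divergences $\varepsilon^2\|u\|^2$ over all blocks sum to at most $\sum j^{-2}$. By the theorem of Kakutani (1948), the two product measures on these indices are equivalent, so the blocks contribute $O(1)$ to $B^n$. This gives the assertions about $B^n$ and $R^n$, and mutual singularity.

Choose the $n_j$ recursively. For large $n_j$, block $j$ ends at a time $m_j\le2n_j$, and the contribution to $\Delta^{m_j}$ from $J$ and the earlier blocks is $o_p(t_{n_j})$. By (11) we can therefore arrange that

$$P(\Delta^{m_j}\le-j)\ge\Phi(-2/j)-1/j .$$

The right side tends to $\frac12$. Hence the tail event $\{\liminf\Delta^n=-\infty\}$ has positive probability, and so probability 1. This proves (b).

### 8.2 Signal Bounded

Fix $p\in\mathcal G_M$ for which $\sigma_r\not\equiv0$. By continuity we may mix in a small uniform component, so that $\nu$ dominates a multiple of Lebesgue measure on $[-M,M]$.

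Let $e_j$ be the orthonormal Legendre polynomials on $[-M,M]$. For large $k$, and a small constant $\gamma>0$, put $\omega=\gamma\sqrt k$ and

$$h(\theta)=\operatorname{Re}\sum_{j\le k}e_j(\mathrm i\omega)e_j(\theta),\qquad F(x)=\int_{-M}^Me^{\theta x}h(\theta)\,d\theta .$$

Since $|e_j(z)|\le\{C(1+|z|)\}^{j+1}$, we have $|h|\le(C\omega)^{k+1}$. By orthonormality, $\int\theta^jh\,d\theta=\operatorname{Re}(\mathrm i\omega)^j$ for $j\le k$. Thus the $j$th derivative of $F(x)-\cos\omega x$ at zero vanishes for $j\le k$, and is at most $(C\omega)^j$ in modulus for $j>k$. If $\gamma$ is small enough, (4) shows that this difference and its first $r$ derivatives tend to zero in $L^4(\phi)$ as $k\to\infty$.

Define $b_0$ by $b_0\,d\nu=e^{\theta^2/2}h\,d\theta$. Its posterior mean is $u_0=F\phi/p$. The function $\phi/p$ and its first $r$ derivatives are $O(e^{C|x|})$. Hence $\|u_0\|=O(1)$, and

$$\left\|\mathcal Lu_0-\sigma_r\,\frac\phi p\,\frac{d^r}{dx^r}\cos\omega x\right\|=O(\omega^{r-1}).$$

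By the Riemann–Lebesgue lemma, $\|\mathcal Lu_0\|\ge c\omega^r$ for large $k$.

Obtain $b$ by centring $b_0$ and dividing by a constant large enough that $\|u\|\le1$. Centring changes $\mathcal Lu_0$ by $O(1)$ in norm. Take $k$ to be the integer part of a small multiple of $\ell_n$. Then $|b|\le n^{1/10}$, and (9) holds.

Each derivative $u^{(j)}$ is a joint posterior cumulant of $b(\theta)$ and $j$ copies of $\theta$, and so is $O(n^{1/10})$. Since $q$ remains in $\mathcal G_M$ as $\varepsilon$ decreases to zero, Taylor's theorem and regularity give (10), with $\Gamma=Ce^{C|x|}$.

### 8.3 Signal Unrestricted

Here we place a rapid oscillation in the trough between two distant modes. Write $\phi_t$ for the $\mathcal N(0,t)$ density. Let $a^2=(\log n)/20$ and $\eta=e^{-a^2/2}$, and put

$$p_0(x)=\tfrac12\{\phi(x-a)+\phi(x+a)\}=\eta\,\phi(x)\cosh ax,\qquad p=\frac{p_0+\eta\phi_3}{1+\eta}.$$

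Take $\beta=2a/\pi$ and $k=\lfloor a/13\rfloor$, so that $8k\le\beta$. With $f$ the extremal polynomial of Lemma 5.1, let

$$\psi(x)=\phi_2(x)f(\beta x),\qquad u_0=\psi/p .$$

The ratio $\phi_2^2/p_0$ is a constant multiple of $w(\beta x)/\eta$. Hence $A^2:=\int\psi^2/p_0$ is a constant multiple of $1/(\eta\beta)$, and $\|u_0\|^2\le2A^2$. Also,

$$u_0'=\frac{\phi_2}p\{\beta f'(\beta x)-(x/2+s)f(\beta x)\}.$$

On $[-1,1]$ we have $p_0/2\le p\le Cp_0$ and $|s|\le a+1$. Integrating over this interval only, and applying the second inequality of Lemma 5.1 to $f'$, gives

$$\|u_0'\|\ge A(ca\log k-Ca).$$

Set $u=(u_0-\mathrm E_pu_0)/(\sqrt2A)$, so that $\|u\|\le1$.

We next check that $u$ arises from a permissible $b$. Expand $\psi=\sum_{j\le k}c_j\phi_2^{(j)}$. Orthogonality of the Hermite polynomials, and the bound $e^{-x^2/4}\le e^{a^2-a|x|}$, give

$$\sum_jc_j^2\,j!\,2^{-j}=\int\phi_2(x)f(\beta x)^2\,dx\le Ce^{a^2}.$$

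Now $\psi=\phi*h$, where $h=\sum c_j\phi^{(j)}$. By Cramér's inequality, $|\phi^{(j)}|\le C\sqrt{j!}\,\phi_2$ (Abramowitz and Stegun, 1964, 22.14.17), so $|h|\le C2^{k/2}e^{a^2/2}\phi_2$. Since $d\nu\ge\frac12\eta\phi_2\,d\theta$, we can write $h\,d\theta=b_0\,d\nu$ with $|b_0|\le C2^{k/2}e^{a^2}$. After centring and scaling, $|b|\le e^{2a^2}=n^{1/10}$ for large $n$.

As posterior cumulants, the derivatives of $u$ satisfy $|u'|\le n^{1/10}v^{1/2}$ and $|u''|\le2n^{1/10}v$. Substituting $g=\varepsilon u'/(1+\varepsilon u)$ in (1) gives $\mathcal Lu=2(u''+su')$. It also gives (10) with $\Gamma=Cm$, since $\mathrm E_pm^3\le\mathrm EZ^6$.

These bounds justify integration by parts. This confirms the propriety inequalities $\mathrm E_p\delta=\mathrm E_pg^2\ge0$ and $\mathrm E_q\delta=-\mathrm E_qg^2\le0$, and yields

$$\|\mathcal Lu\|\ge|\mathrm E_p(u\,\mathcal Lu)|=2\|u'\|^2\ge ca^2\log^2a\ge c\rho_n .$$

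So (9) holds, and the proof of Theorem 8.1 is complete. ∎

## 9 Discussion

The Bayes factor eventually separates any two mutually singular models. A regular homogeneous local rule needs a minimum amount of evidence, and we have found that amount for the Hyvärinen score in normal noise.

The two thresholds lie on either side of $\log n$, which is the usual order of the log-Bayes factor between nested parametric models. For confined signals, evidence of that order always suffices, with a factor of about $\log\log n$ to spare. For unrestricted signals, a realised discrepancy of order $\log n$ does not by itself ensure consistency, although one of order $(\log n)^{1+\gamma}$ does, for any $\gamma>0$.

Dawid and Musio (2015) left open the choice among homogeneous rules, and expected them to behave similarly. Theorems 4.3 and 8.1 supply a reason for choosing. For bounded signals, no regular local rule of order two has a worst-case threshold of smaller order than the Hyvärinen score, and every regular rule of higher order can fail against a superpolynomial Bayes factor.

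These are worst-case statements. The examples in Theorem 8.1(b) are not identically distributed, and do not imply that a higher-order rule is inconsistent for any particular pair of regular parametric models. Our upper bounds use both the normal noise component and the truth of one of the models. The thresholds for other noise distributions, and for discrete data, remain to be found.
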